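# THE UNSAFEGUARDED SYMMETRIC RANK-ONE TRUST REGION METHOD IS LOCALLY TWO-STEP SUPERLINEARLY CONVERGENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of the symmetric rank-one (SR1) trust region method gives an $(n+1)$-step q-superlinear rate, assuming that the update denominators are never small and that the matrices stay bounded. This paper analyzes the method with no denominator test, near a minimizer where the Hessian is positive definite and Lipschitz continuous. If the initial matrix error and radius are small, the initial distance is small relative to the radius, and the steps are at least as good as the Cauchy step, then convergence is two-step q-superlinear in every dimension. Nothing is assumed about the generated matrices, which may be indefinite and unbounded. From arbitrary starting data, the same rate holds if the iterates stay in a compact convex set with no other stationary point, the two radius factors have product at least one, and either the matrices are bounded or their large eigenvalues are treated as negative curvature in an exactly solved subproblem. Examples show that two steps cannot be reduced to one and that the condition on the radius factors is necessary. They also show that the local theorem fails if updates are skipped by the usual test or omitted at rejected steps.

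**Key words.** quasi-Newton method, symmetric rank-one update, trust region, small denominators, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

Consider minimizing a smooth function $f$ on $R^n$. Given a Hessian approximation $B_k$, a step $s_k$, and $y_k=\nabla f(x_k+s_k)-\nabla f(x_k)$, the SR1 update is

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k},\qquad r_k=y_k-B_ks_k. \tag{1.1}$$

The vectors $r_k$ and $s_k$ can be nearly orthogonal, however close $x_k$ is to a minimizer and $B_k$ is to the Hessian there. A single update can therefore turn an excellent approximation into an arbitrarily bad one. For this reason the local theory of Broyden, Dennis, and Moré [1973], which derives superlinear convergence of the BFGS, DFP, and PSB methods from hypotheses on $f$ and the starting data alone, does not cover (1.1).

Analyses of (1.1) have instead made assumptions about the run. Conn, Gould, and Toint [1991] proved convergence of the matrices when the iterates converge, the steps are uniformly linearly independent, and

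$$|r_k^Ts_k|\ge\rho\|r_k\|\|s_k\|\quad\text{for all }k \tag{1.2}$$

with a fixed $\rho>0$. Khalfan, Byrd, and Schnabel [1993] obtained an $(n+1)$-step q-superlinear rate for a line search method from (1.2), positive definiteness of every $B_k$, and

$$\sup_k\|B_k\|<\infty. \tag{1.3}$$

The closest work to ours is Byrd, Khalfan, and Schnabel [1996]. They removed positive definiteness by using a trust region method that also updates at rejected steps. They kept (1.2) and (1.3), noted that the BFGS theory needs neither, and pointed to the lack of a Broyden–Dennis–Moré theorem for SR1. Both assumptions remain in Nocedal and Wright [2006] and in the Riemannian extension of Huang, Absil, and Gallivan [2015]. Kelley and Sachs [1998] give further sufficient conditions for local convergence. Other results modify the update (Spellucci [2001]; Ye, Lin, Zhang, and Chang [2021]) or apply it along specially chosen directions (Rodomanov and Nesterov [2021]).

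We show that near a nondegenerate minimizer the trust region is the only protection that (1.1) requires. Theorem 2.5 is a theorem of Broyden–Dennis–Moré type for the algorithm of Byrd, Khalfan, and Schnabel, run with no skipping and with steps at least as good as the Cauchy step. For good starting data it gives

$$\|x_{k+2}-x_*\|/\|x_k-x_*\|\to0 .$$

It does not assume (1.2), (1.3), positive definiteness, linear independence, or convergence of the iterates.

Theorem 2.7 treats arbitrary starting data, with iterates confined to a compact convex set containing one stationary point. Suppose the radius factors satisfy $\tau_1\tau_2\ge1$, as the common choice $\frac12$ and $2$ does. Then (1.2) can be deleted from the 1996 theorem and $n+1$ replaced by $2$. A change in the model, with exact subproblem solutions and no change in the update, removes (1.3) as well.

The proof starts from a familiar fact: after a full quasi-Newton step, $r_k$ is the new gradient. A small denominator thus damages the matrix only along that gradient. When the matrix is otherwise accurate, the next trial step must probe this direction, and the update at that step removes the damage even if the step is rejected. The difficulty is that the repair can magnify the remaining errors by a constant factor, and repairs can occur infinitely often. We show that the following full step pays for the magnification, provided the errors are measured by a sum of $p$th powers of singular values with $p$ close to zero.

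The proofs are in §2, and §3 gives examples that mark the limits of the theorems. Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean or spectral norm. For $v\ne0$ we write $\hat v=v/\|v\|$ and $P_v=I-\hat v\hat v^T$.

## 2. Convergence results.

Let $g_k=\nabla f(x_k)$, and let the trust region be defined by any fixed norm $\|\cdot\|_T$. The predicted reduction for a model matrix $Q_k$ is

$$\operatorname{pred}_k(s)=-g_k^Ts-\tfrac12s^TQ_ks,\qquad \operatorname{pred}_k=\operatorname{pred}_k(s_k),$$

and the actual reduction is $\operatorname{ared}_k=f(x_k)-f(x_k+s_k)$. The *standard model* has $Q_k=B_k$. A second choice is introduced before Lemma 2.6. As in Byrd, Khalfan, and Schnabel [1996], we require for some fixed $\kappa>0$ that

$$\operatorname{pred}_k\ge\kappa\|g_k\|\min\{\Delta_k,\|g_k\|/\|Q_k\|\}, \tag{2.1}$$

$$\|s_k\|_T<0.8\Delta_k\ \Longrightarrow\ Q_ks_k=-g_k. \tag{2.2}$$

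The local theorem also uses the Cauchy condition

$$\operatorname{pred}_k\ge\operatorname{pred}_k(tg_k)\quad\text{whenever }\|tg_k\|_T\le\Delta_k. \tag{2.3}$$

Exact solutions of the trust region subproblem satisfy all three.

**ALGORITHM 2.1.** Choose $x_0$, a symmetric $B_0$, $\Delta_0>0$, $\eta\in(0,0.1)$, and $0<\tau_1<1<\tau_2$. For $k=0,1,\dots$:

1) Stop if $g_k=0$. Otherwise find $s_k$ with $\|s_k\|_T\le\Delta_k$ that satisfies (2.1) and (2.2).
2) If $\operatorname{ared}_k/\operatorname{pred}_k>\eta$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.
3) Put $\Delta_{k+1}=\tau_1\Delta_k$ if this ratio is below $0.1$. Put $\Delta_{k+1}=\tau_2\Delta_k$ if it exceeds $0.75$ and $\|s_k\|_T\ge0.8\Delta_k$. In all other cases put $\Delta_{k+1}=\Delta_k$.
4) Apply (1.1), whether or not the step was accepted.

Two conventions make Step 4 always well defined. If $r_k=0$, then $B_{k+1}=B_k$. If $r_k\ne0$ and the denominator is exactly zero, it is replaced by $d_k=\|r_k\|\|s_k\|^2/(1+\|B_k\|)$. In that event the result is the exact SR1 update for the pair

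$$\bar s_k=s_k+d_kr_k/\|r_k\|^2,\qquad \bar y_k=y_k+d_kB_kr_k/\|r_k\|^2 .$$

These vectors lie within $\|s_k\|^2$ of $s_k$ and $y_k$ and have the same residual $r_k$. At all other iterations let $(\bar s_k,\bar y_k)=(s_k,y_k)$. We call $s_k$ a *full step* if $B_ks_k=-g_k$. Statements about rates refer to runs that do not stop.

*Assumptions.*

(A0) The function $f$ is twice continuously differentiable on $R^n$, $\nabla f(x_*)=0$, $H=\nabla^2f(x_*)$ is positive definite, and $\nabla^2f$ is Lipschitz continuous on a ball around $x_*$.

(A1) The iterates lie in a compact convex set in which $x_*$ is the only stationary point.

Assumption (A0) is in force throughout. Assumption (A1) is used only in Lemma 2.6 and Theorem 2.7.

In the proofs we change variables to $H^{1/2}(x-x_*)$, so that the minimizer is $0$ and the Hessian there is $I$. This preserves (1.1), (2.2), and both reductions. It changes $\|\cdot\|_T$ and $\kappa$, and it replaces the direction $g_k$ in (2.3) by a fixed positive definite matrix times $g_k$. Put

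$$E_k=B_k-I,\qquad h_k=[f(x_k)-f(x_*)]^{1/2},\qquad \epsilon_k=C_0(\|x_k\|+\|s_k\|).$$

Near the minimizer, the ratios of $\sqrt2\,h_k$, $\|x_k\|$, and $\|g_k\|$ to one another are close to one. By Taylor's theorem we can fix $C_0$ so that $\epsilon_k\le\frac12$ implies

$$\|y_k-s_k\|\le\epsilon_k\|s_k\|,\qquad \|\bar y_k-\bar s_k\|\le\epsilon_k\|\bar s_k\|,\qquad \|\bar s_k-s_k\|\le\epsilon_k\|s_k\|, \tag{2.4}$$

$$\left|\operatorname{pred}_k-\operatorname{ared}_k-\tfrac12s_k^T(I-Q_k)s_k\right|\le\epsilon_k\|s_k\|^2. \tag{2.5}$$

The letters $c$ and $C$ denote small and large positive constants that may change from line to line.

Our first tool replaces the hereditary estimates for which (1.2) is normally used. Determinants are a classical device in the study of the BFGS method (see Byrd and Nocedal [1989]). Here we take a quotient of two complex determinants, from which the SR1 denominator cancels. With $i=\sqrt{-1}$, $0<t\le\frac12$, and $\mu_1,\dots,\mu_n$ the eigenvalues of $E_k$, let

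$$\Psi_k(t)=\frac{|\det(E_k-itI)|}{|\det(E_k-iI)|}=\prod_{j=1}^n\left(\frac{\mu_j^2+t^2}{\mu_j^2+1}\right)^{1/2},\qquad \delta_k=\frac{\|(E_k-iI)^{-1}r_k\|}{\|s_k\|}.$$

We always have $t^n\le\Psi_k(t)\le1$. Also $\delta_k\le\|r_k\|/\|s_k\|\le(\|B_k\|+2)\delta_k$.

**LEMMA 2.1.** *If $\epsilon_k\le t\le\frac12$, then*

$$\delta_k^2\,\Psi_{k+1}(t)\le9t\,\Psi_k(t)\qquad\text{and}\qquad \Psi_{k+1}(t)\le\Psi_k(t)/t. \tag{2.6}$$

*Consequently, if $\epsilon_k\to0$, then $\delta_k\delta_{k+1}\cdots\delta_{k+n}\to0$, and for every $\bar\delta>0$ the set $\{k:\delta_k\le\bar\delta\}$ has lower density at least $\frac12$.*

*Proof.* We may assume $r_k\ne0$, and we drop the index $k$. The update multiplies $\det(E-itI)$ by $N(t)/r^T\bar s$, where

$$N(t)=r^T\bar s+r^T(E-itI)^{-1}r .$$

It therefore multiplies $\Psi(t)$ by $|N(t)|/|N(1)|$. Let $a=\bar y-\bar s-it\bar s$. Then $r=a-(E-itI)\bar s$ and $\|a\|^2\le2t^2\|\bar s\|^2$, so

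$$|N(t)|=|a^T(E-itI)^{-1}a-\bar s^Ta|\le4t\|\bar s\|^2\le9t\|s\|^2 .$$

Moreover $\operatorname{Im}N(1)=r^T(E^2+I)^{-1}r=\delta^2\|s\|^2$. This gives the first inequality. The second holds because each factor of $\Psi$ lies in $[t,1]$ and increases with $|\mu_j|$, and singular values interlace under a rank-one change.

Multiplying the first inequality over $n+1$ iterations gives $(\delta_k\cdots\delta_{k+n})^2\le9^{n+1}\max_{k\le j\le k+n}\epsilon_j$.

For the last claim, fix $t<\bar\delta^2/9$ and start at an index beyond which $\epsilon_k\le t$. If a stretch of iterations contains $G$ with $\delta_k\le\bar\delta$ and $G'$ others, then (2.6) gives $t^n\le t^{-G}(9t/\bar\delta^2)^{G'}$. Thus

$$G'\le(G+n)\frac{\log(1/t)}{\log(\bar\delta^2/(9t))},$$

and the fraction tends to $1$ as $t\to0$. □

Next we need a measure of matrix error that ignores corrections along the gradient. For symmetric $B$ and $g\ne0$ define

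$$R_B(v)=\frac{\|(B-I)v\|}{\|Bv\|}\in[0,\infty],\qquad \sigma_j(B,g)=\min_{\substack{V\subset g^\perp\\ \dim V=j}}\ \max_{0\ne v\in V}R_B(v),\quad1\le j\le n-1.$$

Let $\sigma_j(B)$, $1\le j\le n$, be the same quantities without the restriction $V\subset g^\perp$. They are the numbers $|1-1/\lambda|$, for the eigenvalues $\lambda$ of $B$, in increasing order. We set $\sigma_0(B,g)=0$ and $\sigma_n(B,g)=\sigma_{n+1}(B)=\infty$, and we abbreviate $\sigma_{k,j}=\sigma_j(B_k,g_k)$. The definition gives

$$\sigma_j(B)\le\sigma_j(B,g)\le\sigma_{j+1}(B),\qquad \sigma_j(B+\omega gg^T,g)=\sigma_j(B,g)\quad\text{for all real }\omega. \tag{2.7}$$

We use three further elementary facts.

- The numbers $R_B(v)$ and $\|(B-I)v\|/\|v\|$ agree within a factor of two when either is at most $\frac12$.
- If $R_B(v)\le1$ and $\|B'-B\|\le\frac18$, then $R_{B'}(v)\le R_B(v)+6\|B'-B\|$. The same bound then holds for every $\sigma_j\le1$.
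- If $B$ is nonsingular, $F=B^{-1}-I$, and $q=B^{-1}g$, then $\sigma_0(B,g),\dots,\sigma_{n-1}(B,g)$ are the singular values of $FP_q$, and hence of its transpose $P_qF$. This follows by taking $Bv$ as the variable.

**LEMMA 2.2.** *If $s_k$ is an accepted full step and $\epsilon_k\le\frac12$, then $\sigma_{k+1,j}\le(1+\epsilon_k)\sigma_{k,j}+2\epsilon_k$ for all $j$.*

*Proof.* Here $r_k=g_{k+1}$. By (2.7), with the index $k$ dropped, the claim reads

$$\sigma_j(B,y-Bs)\le(1+\epsilon)\,\sigma_j(B,-Bs)+2\epsilon .$$

Both sides are continuous in $B$ with values in $[0,\infty]$, so we may assume that $B$ is nonsingular. Put $F=B^{-1}-I$ and $q=B^{-1}(y-Bs)=Fy+(y-s)$. Let $\Pi=I-ys^T/s^Ty$, the projector onto $s^\perp$ along $y$. Since $P_qFy=-P_q(y-s)$,

$$P_qF=P_q(FP_s)\Pi-P_q(y-s)s^T/s^Ty .$$

Now $\|\Pi\|\le(1-\epsilon^2)^{-1/2}\le1+\epsilon$, and the last term has norm at most $2\epsilon$. Comparing singular values gives the claim. □

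The next lemma is the central estimate. It treats a rejected step together with the step after it, and it places no bound on $B_k$.

**LEMMA 2.3.** *For each $M\ge1$ there are $p\in(0,1)$, $\beta>0$, and $C$, depending only on $M$ and $n$, with the following property. Let $1\le m\le n-1$. Suppose that $s_k$ is rejected, that $s_{k+1}$ is an accepted full step, and that*

$$\delta_k\ge\frac1M,\qquad\|B_{k+1}\|\le M,\qquad\sigma_{k+2,m+1}\ge\frac1M,\qquad\max\{\sigma_{k,m},\delta_{k+1},\epsilon_k,\epsilon_{k+1}\}\le\beta .$$

*Then $\sigma_{k+1,m}\le C(\sigma_{k,m}+\epsilon_k)$ and*

$$\sum_{j=1}^m\sigma_{k+2,j}^p\le\sum_{j=1}^m\sigma_{k,j}^p+C(\epsilon_k^p+\epsilon_{k+1}^p). \tag{2.8}$$

*Proof.* The constants in this proof depend only on $M$ and $n$, and not on $p$ or $\beta$. We take $\beta$ small without further comment. Write

$$A=B_{k+1},\quad g=g_k=g_{k+1},\quad g'=g_{k+2},\quad s=s_{k+1},\quad y=y_{k+1},\quad\epsilon=\epsilon_k+\epsilon_{k+1}.$$

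Let $u=\hat r_k$ and $z=\bar s_k/\|\bar s_k\|$. Then $B_k=A+\omega uu^T$, where $\|r_k\|=|\omega|\,|u^T\bar s_k|$, and $\|(A-I)z\|\le\epsilon_k$. The Sherman–Morrison formula gives

$$(E_k-iI)^{-1}u=\frac{(E_{k+1}-iI)^{-1}u}{1+\omega u^T(E_{k+1}-iI)^{-1}u}.$$

The imaginary part of the denominator has modulus at least $c|\omega|$, so $\delta_k\le C|u^Tz|$. Also $\delta_k\le\|r_k\|/\|s_k\|\le2|\omega|$. Therefore

$$|u^Tz|\ge c,\qquad|\omega|\ge c. \tag{2.9}$$

Since $g'=r_{k+1}$, we have $\|g'\|\le C\beta\|s\|$ and $\|(A-I)s\|\le\|g'\|+\epsilon\|s\|$. With $g=-As$ this yields

$$d:=\|(A-I)\hat g\|\le C(\|g'\|/\|s\|+\epsilon)\le C\beta. \tag{2.10}$$

We will show that, apart from terms in $\epsilon^p$, the rejected step costs at most $Cp\,d^p$ and the full step gains at least $c\,d^p$.

*Part 1: a bound up to a constant factor.* For $0\le j\le m$, let $V_j\subset g^\perp$ attain $\sigma_{k,j}$. For a unit vector $v\in V_j$ we have $\|E_kv\|\le2\sigma_{k,j}$ and

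$$z^TE_kv=z^T(A-I)v+\omega(u^Tz)(u^Tv).$$

By (2.9) it follows that $|\omega u^Tv|\le C(\sigma_{k,j}+\epsilon_k)$, and so

$$|u^Tv|+\|(A-I)v\|\le C(\sigma_{k,j}+\epsilon_k). \tag{2.11}$$

Comparing (2.11) with (2.9) shows that the angle between $z$ and $V_j$ is bounded below. Using $V_j+\operatorname{span}\{z\}$ as a trial subspace, we obtain

$$\sigma_{j+1}(A)\le C(\sigma_{k,j}+\epsilon_k),\qquad0\le j\le m. \tag{2.12}$$

With (2.7) this proves the first assertion of the lemma.

By (2.7) we also have $\sigma_{m+2}(A)\ge\sigma_{m+1}(A,g')=\sigma_{k+2,m+1}\ge1/M$. Thus $A$ has exactly $m+1$ eigenvalues within $C\beta$ of $1$, and any others are at distance at least $1/(M+1)$ from $1$.

*Part 2: a comparison without loss.* Let

$$A^\circ=I+P_g(A-I)P_g,\qquad B^\circ=A^\circ+\omega uu^T .$$

These matrices are within $2d$ of $A$ and $B_k$, respectively, and $A^\circ g=g$. Hence $g^\perp$ is the orthogonal sum of two invariant subspaces $Y$ and $Z$ of $A^\circ$, with $\dim Y=m$. The eigenvalues of $A^\circ-I$ have modulus at most $C\beta$ on $Y$ and at least $c$ on $Z$.

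Subscripts will denote orthogonal components. Write $u=\alpha\hat g+b+u_Z$ with $b\in Y$. By (2.11), a unit vector $v\in V_m$ has $\|v_Z\|\le C\beta$ and $|b^Tv_Y|\le C\beta$. So $V_m$ projects onto $Y$, and $\|b\|\le C\beta$. Likewise $\|z_Z\|\le C\beta$, and then (2.9) gives $|\alpha|\ge c$.

For $v\in g^\perp$ put $\xi=\omega u^Tv$ and $N^2=\xi^2+\|v_Z\|^2$. The components of $(B^\circ-I)v$ along $\hat g$, $Y$, and $Z$ are

$$\alpha\xi,\qquad(A^\circ-I)v_Y+\xi b,\qquad(A^\circ-I)v_Z+\xi u_Z .$$

The first and third have total squared norm at least $cN^2$. Also $|b^Tv_Y|=|\xi/\omega-u_Z^Tv_Z|\le CN$. Estimating the cross terms in the $Y$ components by Young's inequality, we find a constant $c_1>0$ such that

$$\|(B^\circ-I)v\|^2\ge(1-C\|b\|^2)\left[\|(A^\circ-I)v_Y\|^2+c_1(b^Tv_Y)^2\right]+c_1N^2,$$

$$\|B^\circ v\|^2\le(1+\|b\|^2)\|A^\circ v_Y\|^2+CN^2 .$$

It follows that whenever $R_{B^\circ}(v)^2<c_1/C$, we have $v_Y\ne0$ and

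$$R_{B^\circ}(v)^2\ge(1-C\|b\|^2)\,\frac{\|(A^\circ-I)v_Y\|^2+c_1(b^Tv_Y)^2}{\|A^\circ v_Y\|^2}.$$

This applies on the subspaces attaining $\sigma_j(B^\circ,g)$ for $j\le m$, because these values are at most $C\beta$.

Let $A_Y$ be the restriction of $A^\circ$ to $Y$. The min-max values $\lambda_1\le\dots\le\lambda_m$ of the last quotient are the eigenvalues of

$$(A_Y^{-1}-I)^2+c_1(A_Y^{-1}b)(A_Y^{-1}b)^T .$$

The singular values of $A_Y^{-1}-I$ are $a_j=\sigma_{j+1}(A^\circ)$, $1\le j\le m$. Hence

$$\sigma_j(B^\circ,g)^2\ge(1-C\|b\|^2)\lambda_j,\qquad a_j^2\le\lambda_j\le C\beta^2,\qquad\sum_{j=1}^m(\lambda_j-a_j^2)\ge c\|b\|^2 .$$

Put $\phi(\sigma)=(\sigma^2+d^2)^{p/2}$ and $\Lambda=\lambda_m+d^2\le C\beta^2$. If $b\neq0$, concavity of $x^{p/2}$ gives

$$\sum_{j=1}^m\phi(\sigma_j(B^\circ,g))\ge\sum_{j=1}^m\phi(a_j)+\|b\|^2\Lambda^{p/2-1}(cp-C\Lambda).$$

Provided $\beta^2\le cp$, we conclude that

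$$\sum_{j=1}^m\phi(a_j)\le\sum_{j=1}^m\phi(\sigma_j(B^\circ,g)). \tag{2.13}$$

If $b=0$, then (2.13) holds term by term.

*Part 3: the cost of the rejected step.* We have $\sigma_{j+1}(A)\le a_j+12d$ and $\sigma_j(B^\circ,g)\le\sigma_{k,j}+12d$. Also $\phi(\sigma+12d)\le\phi(\sigma)+12p\,d^p$, since $\phi'\le p\,d^{p-1}$ when $d>0$. So (2.13) gives

$$\sum_{j=1}^m\phi(\sigma_{j+1}(A))\le\sum_{j=1}^m\phi(\sigma_{k,j})+Cp\,d^p .$$

The function $\psi(\sigma)=\sigma^p-\phi(\sigma)$ satisfies $0\le\sigma\psi'(\sigma)\le p\,d^p$, and $\psi(\sigma+x)\le\psi(\sigma)+x^p$ for $x\ge0$. Therefore (2.12) gives

$$\psi(\sigma_{j+1}(A))\le\psi(\sigma_{k,j})+p\,d^p\log C+C\epsilon^p .$$

Adding these inequalities, and using $\sigma_1(A)\le C\epsilon$, we obtain

$$\sum_{j=1}^{m+1}\sigma_j(A)^p\le\sum_{j=1}^m\sigma_{k,j}^p+Cp\,d^p+C\epsilon^p. \tag{2.14}$$

*Part 4: the gain from the full step.* Let $W$ be the invariant subspace of $A$ for its $m+1$ eigenvalues near $1$, and let $A_W$ be the restriction. Since $\|(A-I)s\|\le C\beta\|s\|$, we have $\frac12\|s\|\le\|y_W\|\le2\|s\|$.

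We claim that $\zeta=\|g'_W\|/\|g'\|\ge c$. If $\zeta\le\frac12$, then $P_{g'}W$ is an $(m+1)$-dimensional subspace of $g'^\perp$ on which $\|(A-I)v\|\le C(\beta+\zeta)\|v\|$. Because $\sigma_{m+1}(A,g')\ge1/M$, the claim follows.

Working within $W$, define

$$F=A_W^{-1}-I,\qquad q=A_W^{-1}g'_W=Fy_W+(y-s)_W,\qquad F'=F+\frac{(y-s)_Wy_W^T}{\|y_W\|^2}.$$

Then $F'y_W=q$ and $\|F'-F\|\le2\epsilon$. Put $d'=\|q\|/\|y_W\|$. The claim and (2.10) give $d\le C(d'+\epsilon)$.

Let $S(X)$ denote the sum of the $p$th powers of the singular values of $X$. Take orthonormal bases of $W$ that begin with $\hat y_W$ in the domain and with $\hat q$ in the range. Complete them so that the trailing $m\times m$ block of $F'$ is diagonal and nonnegative. The matrix of $F'$ is then upper triangular. Its diagonal consists of $d'$ and the $m$ largest singular values of $P_qF'$.

For any square matrix $X$ and any $p>0$, the sum of the $p$th powers of the moduli of the eigenvalues is at most $S(X)$ (Weyl [1949]). Thus $S(P_qF')+d'^p\le S(F')$. Restricting the trial subspaces for $\sigma_{k+2,j}=\sigma_j(A,g')$ to lie in $W$, we get

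$$\sum_{j=1}^m\sigma_{k+2,j}^p\le S(P_qF)\le S(F)-d'^p+C\epsilon^p\le\sum_{j=1}^{m+1}\sigma_j(A)^p-c\,d^p+C\epsilon^p .$$

Choose $p$ so small that $c\,d^p$ here is at least the term $Cp\,d^p$ in (2.14), and then choose $\beta$. This proves (2.8). □

We can now show that two-step superlinear convergence follows once the trust region no longer restricts the accepted steps. The matrices need not be close to the Hessian for this.

**LEMMA 2.4.** *Suppose that $x_k\to x_*$ and that, for some $M\ge1$ and all large $k$:*

(i) *if $s_k$ is accepted, then it is a full step and $\|s_k\|_T<0.8\Delta_k$;*

(ii) *if $\delta_k<1/M$, then $s_k$ is accepted and $\|B_k\|\le M$.*

*Then $\|x_{k+2}-x_*\|/\|x_k-x_*\|\to0$.*

*Proof.* All indices below are large. By (i) the radius never increases, and each rejection multiplies it by $\tau_1$. Accepted steps satisfy $\|s_k\|\le Ch_k$. Hence $\epsilon_k\to0$. Moreover

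$$h_{k+1}\le C\delta_kh_k. \tag{2.15}$$

For $\delta_k<1/M$ this follows from $g_{k+1}=r_k$, and otherwise from $h_{k+1}\le h_k$. By Lemma 2.1, $h_k$ decays at least geometrically. So do the radii at successive rejections. Thus $\sum\epsilon_k^p<\infty$ for every $p>0$.

Let $m$ be the largest $j\in\{0,\dots,n-1\}$ with $\liminf_k\sigma_{k,j}=0$. Increasing $M$ preserves (ii), so we may assume $\sigma_{k,m+1}\ge1/M$ for all large $k$. By (2.7), at most $m+1$ eigenvalues of $E_k$ have modulus below $1/(M+1)$, and therefore $\Psi_k(t)\ge ct^{m+1}$. If $\sigma_{k,m}\le t\le\frac12$, then at least $m$ eigenvalues have modulus at most $2t$, and $\Psi_k(t)\le(3t)^m$. Applying (2.6) twice gives

$$\delta_k^2\delta_{k+1}^2\le Ct_k\qquad\text{whenever }t_k:=\sigma_{k,m}+\epsilon_k+\epsilon_{k+1}\le\tfrac12. \tag{2.16}$$

In view of (2.15), it remains to prove that $\sigma_{k,m}\to0$.

This is trivial for $m=0$. Otherwise take $p$ and $\beta$ from Lemma 2.3 and let $\Phi_k=\sum_{j=1}^m\sigma_{k,j}^p$. Suppose that $\Phi_k\le\beta'$ for a sufficiently small fixed $\beta'>0$.

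If $s_k$ is accepted, Lemma 2.2 gives $\Phi_{k+1}\le\Phi_k+C\epsilon_k^p$. If $s_k$ is rejected, then $\delta_k\ge1/M$, and (2.16) gives $\delta_{k+1}<\min\{\beta,1/M\}$. By (i) and (ii), Lemma 2.3 applies, and so

$$\Phi_{k+2}\le\Phi_k+C(\epsilon_k^p+\epsilon_{k+1}^p),\qquad\sigma_{k+1,m}\le C(\sigma_{k,m}+\epsilon_k).$$

Given $a\in(0,\beta'/2)$, the definition of $m$ provides a large $K$ with $\Phi_K\le a$ and $C\sum_{k\ge K}\epsilon_k^p\le a$. Advancing from $K$ by one or two iterations as above keeps $\Phi_k\le2a$. The last displayed inequality controls the indices that are passed over. Since $a$ is arbitrary, $\sigma_{k,m}\to0$. □

The hypotheses of the following theorem can all be stated before the run begins.

**THEOREM 2.5.** *Let* (A0) *hold, and run Algorithm* 2.1 *with the standard model and steps that satisfy* (2.3). *There is $\nu>0$ such that if*

$$\|B_0-\nabla^2f(x_*)\|\le\nu,\qquad\Delta_0\le\nu,\qquad\|x_0-x_*\|\le\nu\Delta_0,$$

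*then no two consecutive steps are rejected,*

$$f(x_k)-f(x_*)\le\tau_1^k\,[f(x_0)-f(x_*)],$$

*and the iterates either stop at $x_*$ or converge to it two-step q-superlinearly. The number $\nu$ depends only on $n$, $\tau_1$, $\|\cdot\|_T$, $H$, and the Lipschitz constant and radius of the ball in* (A0).

*Proof.* Put $\theta=\tau_1/10$. Call iteration $k$ *regular* if $\|E_k\|\le\theta$ and *exceptional* otherwise. We will choose a small $\beta_1>0$ and then a much smaller $\nu$. Iteration $0$ is regular.

We first examine a single iteration, assuming that $x_k$ is near the minimizer and that

$$\Delta_k\le\Delta_0,\qquad h_k/\Delta_k\le h_0/\Delta_0. \tag{2.17}$$

Then $\epsilon_k\le C\nu$, and the trial point is within $C\nu$ of the minimizer. If the step is accepted, $f$ decreases, so $\|s_k\|\le Ch_k\le C\nu\Delta_k$. By (2.2) every accepted step is therefore full, and the radius does not increase.

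At a regular iteration, $\operatorname{pred}_k>0$ implies $\|s_k\|\le3\|g_k\|$. The step is thus full, and $\operatorname{pred}_k\ge\frac12(1-\theta)\|s_k\|^2$. By (2.5) it is accepted and the radius is unchanged. Since $\|g_{k+1}\|\le(\theta+\epsilon_k)\|s_k\|$ and $\|s_k\|\le\|g_k\|/(1-\theta)$, we have $h_{k+1}\le\tau_1h_k$.

Now consider an exceptional iteration with $\sigma_{k,n-1}\le\beta_1$, and drop the index $k$. Then $\|EP_g\|\le2\beta_1$. With $\omega=\hat g^TE\hat g$ we get

$$\|E-\omega\hat g\hat g^T\|\le4\beta_1,\qquad|\omega|\ge\theta/2 .$$

We claim that

$$|\hat g^Ts|\ge c\|s\|. \tag{2.18}$$

Let $v$ be the multiple of the Cauchy direction with $\hat g^Tv=\hat g^Ts$, so that $\|v\|\le C|\hat g^Ts|$. The matrix $D=B-\omega\hat g\hat g^T$ is within $4\beta_1$ of $I$, and

$$\operatorname{pred}(v)-\operatorname{pred}(s)=\tfrac12(s^TDs-v^TDv).$$

If (2.18) failed for a small $c$, then $v$ would be feasible and this difference would be positive, contrary to (2.3).

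It follows that $|r^Ts|=|s^T(y-s)-s^TEs|\ge c\|s\|^2$. Next, the map $E\mapsto(E-iI)^{-1}E=I+i(E-iI)^{-1}$ has Lipschitz constant $1$ on symmetric matrices. Hence

$$\delta_k\ge\frac{|\omega|}{\sqrt{\omega^2+1}}\,|\hat g^T\hat s|-4\beta_1-\epsilon_k\ge\frac1M, \tag{2.19}$$

where $M\ge2$ does not depend on $\beta_1$ and $\nu$ once they are small.

Since $\|P_gr\|\le(2\beta_1+\epsilon_k)\|s\|$, formula (1.1) gives $\|P_gE_{k+1}P_g\|\le C(\beta_1+\nu)$. Also $\|E_{k+1}s\|\le\epsilon_k\|s\|$. By (2.18), the splitting of $R^n$ into $g^\perp$ and $\operatorname{span}\{s\}$ has bounded projectors. Therefore

$$\|E_{k+1}\|\le C(\beta_1+\nu),\qquad\delta_{k+1}\le C(\beta_1+\nu). \tag{2.20}$$

Take $p$ and $\beta$ from Lemma 2.3 for this $M$. Fix $\beta_1\le\beta$ so small that, for $\nu\le\beta_1$, the bounds in (2.20) are below $\min\{\theta,\beta\}$. An exceptional iteration of the kind just considered is then followed by a regular one.

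We now proceed by induction over blocks. A block is either one accepted step, or a rejected step together with its successor. Let $\Phi_k=\sum_{j=1}^{n-1}\sigma_{k,j}^p$, and suppose that $\Phi_k\le\beta_1^p$ at the start of every block so far.

Then no two consecutive iterations have been exceptional. A regular iteration multiplies $h_k/\Delta_k$ by at most $\tau_1$, and an exceptional one multiplies it by at most $1/\tau_1$. So (2.17) persists, and $h_k\le\tau_1^{\lceil k/2\rceil}h_0$. At accepted steps $\epsilon_k\le Ch_k$. At rejected steps $\epsilon_k\le C\Delta_k$, and these radii decrease geometrically. Thus the sum of $\epsilon_k^p$ through the current block is at most $C'\nu^p$, where $C'$ may depend on $p$ but not on $\nu$ or $k$.

Lemma 2.2 applies to each block of length one. Lemma 2.3, with $m=n-1$, applies to each block of length two, by (2.19) and (2.20). Summing these estimates and using $\Phi_0\le C\nu^p$, we find $\Phi\le C''\nu^p$ at the start of the next block. This is at most $\beta_1^p$ when $\nu$ is small, which completes the induction.

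We have proved convergence, the bound on $f(x_k)$, and condition (i) of Lemma 2.4. By (2.19), an iteration with $\delta_k<1/M$ is regular, which gives (ii). □

For arbitrary starting data, the radius has to recover from poor models, and a very large positive eigenvalue of $B_k$ can keep the steps from probing its eigenvector. The second difficulty is absent under (1.3). It can also be removed by letting the model treat very large eigenvalues as negative curvature.

The *reflected model* is defined, in the original variables, as follows. Choose any $L_0>0$ and let

$$L_{k+1}=\max\{L_k,\ 4\|y_k\|/\|s_k\|\}.$$

Form $Q_k$ from $B_k$ by replacing every eigenvalue of modulus greater than $L_k$ by $-L_k$. The update (1.1) is still applied to $B_k$ itself, and $Q_k=B_k$ whenever $\|B_k\|\le L_k$. We consider two cases:

(a) the standard model is used and $\{B_k\}$ is bounded;

(b) the reflected model is used, $\|\cdot\|_T$ is Euclidean, and the subproblems are solved exactly.

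**LEMMA 2.6.** *Let* (A0) *and* (A1) *hold. In either case $\{Q_k\}$ is bounded, $x_k\to x_*$, and $s_k\to0$. Moreover there is $\bar\delta>0$ such that, for large $k$, $\delta_k\le\bar\delta$ implies $\operatorname{ared}_k/\operatorname{pred}_k>0.75$.*

*Proof.* The radius grows only after an accepted step of length at least $0.8\Delta_k$. By (A1), the radii and trial points are therefore bounded. Hence $L_k$ increases to a finite limit in case (b), and $\{Q_k\}$ is bounded in both cases.

For any bounded sequence of model matrices, (A1), (2.1), and Steps 2 and 3 imply $x_k\to x_*$ and $s_k\to0$. This is Theorem 2.1 and Lemma 2.2 of Byrd, Khalfan, and Schnabel [1996]. The first rests on Shultz, Schnabel, and Byrd [1985], and neither uses the origin of the matrices.

Let $\delta_k\le\bar\delta$, and drop the index $k$. Suppose first that $Q=B$. Then $\|Es\|\le(C\bar\delta+\epsilon)\|s\|$, so $s^TBs\ge\frac12\|s\|^2$. Since $\operatorname{pred}>0$, we have $\|s\|\le4\|g\|$, and (2.1) gives $\operatorname{pred}\ge c\|s\|^2$. The conclusion follows from (2.5).

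Suppose next that $Q\ne B$. The vector $v=s+E(E^2+I)^{-1}r$ satisfies $Bv-y=(E-I)(E^2+I)^{-1}r$. Hence

$$\|v-s\|+\|Bv-y\|\le C\bar\delta\|s\| .$$

This estimate remains true, with another constant, in the original variables, which we use for the rest of this proof. If $|\lambda|>L$, then $\lambda+L\le2\lambda^2/L$. Consequently $v^T(B-Q)v\le2\|Bv\|^2/L$. Because $L_k$ converges, $\|y\|\le(L/4+o(1))\|s\|$. Therefore

$$\operatorname{pred}-\operatorname{ared}=\tfrac12(s^Ty-s^TQs)+o(\|s\|^2)\le\left(\frac L{16}+C\bar\delta+o(1)\right)\|s\|^2 .$$

The matrix $Q$ has the eigenvalue $-L$, so an exact step has $\operatorname{pred}\ge\frac12L\Delta^2\ge\frac12L\|s\|^2$. The ratio is thus at least $\frac78-C\bar\delta-o(1)$. □

Lemma 2.1 says that asymptotically at least half of the iterations are of this favorable kind. We use this fraction to balance increases and decreases of the radius, much as Bandeira, Scheinberg, and Vicente [2014] do for random models. The idea of tracking $h_k/\Delta_k$ is from Byrd, Khalfan, and Schnabel [1996].

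**THEOREM 2.7.** *Let* (A0) *and* (A1) *hold, and let $\tau_1\tau_2\ge1$. In case* (a) *or case* (b), *for any $x_0$, $B_0$, and $\Delta_0$, the iterates of Algorithm* 2.1 *either stop at $x_*$ or converge to it two-step q-superlinearly.*

*Proof.* Let $u_k=h_k/\Delta_k$, with $k$ large. By (2.1), (2.5), and the boundedness of $Q_k$, the radius is not decreased when $\Delta_k\le c\|g_k\|$. Since $u_k$ can increase only when the radius decreases, $\{u_k\}$ is bounded. Then (2.1) gives $\operatorname{pred}_k\ge ch_k^2$. So there is $q\in(0,1)$ such that $h_{k+1}\le qh_k$ whenever the ratio exceeds $0.75$.

If $\|s_k\|_T<0.8\Delta_k$, then $Q_k=B_k$ and the step is full. In case (b) this holds because an exact step for a model with a negative eigenvalue lies on the boundary.

Suppose that $\delta_k\le\bar\delta$. If $\|s_k\|_T\ge0.8\Delta_k$, Lemma 2.6 shows that the radius increases, and so $u_{k+1}\le(q/\tau_2)u_k$. Otherwise $g_{k+1}=r_k$, and $h_{k+1}\le C\bar\delta h_k$ with the radius unchanged. After reducing $\bar\delta$ we again have $u_{k+1}\le(q/\tau_2)u_k$. At every other iteration, $u_{k+1}\le u_k/\tau_1\le\tau_2u_k$. The density statement in Lemma 2.1 now yields

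$$\limsup_{k\to\infty}\frac1k\log u_k\le\frac12\log q<0 .$$

Thus $u_k\to0$. Accepted steps have $\|s_k\|\le Ch_k$, so for large $k$ they satisfy $\|s_k\|_T<0.8\Delta_k$. They are then full steps with $B_k=Q_k$, which gives condition (i) of Lemma 2.4. Lemma 2.6 and the boundedness of $Q_k$ give condition (ii). □

We do not decide whether the standard model converges from arbitrary starting data when $\{B_k\}$ is unbounded and $\tau_1\tau_2\ge1$. We also make no claim that the number $\nu$ in Theorem 2.5, which depends on $n$, is of practical size.

## 3. Examples.

The examples in this section use $n=2$, the standard model, the Euclidean norm, and exact steps. The first three rely on the following construction.

Let $z_l\to0$ be nonzero points such that the balls $\|x-z_l\|\le a\|z_l\|$ are disjoint, for a fixed $a\in(0,1)$. Assign to each point a *shift* $w_l$, with $\|w_l\|/\|z_l\|^N\to0$ for every $N$. Take a smooth function $\chi$, supported in the unit ball and equal to $1$ near the origin, and put

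$$f(x)=\tfrac12\|x\|^2+\sum_l\chi\!\left(\frac{x-z_l}{a\|z_l\|}\right)w_l^T(x-z_l).$$

The terms have disjoint supports and tend to zero in every $C^N$ norm. Hence $f\in C^\infty$, $\nabla f(0)=0$, $\nabla^2f(0)=I$, and

$$f(z_l)=\tfrac12\|z_l\|^2,\qquad\nabla f(z_l)=z_l+w_l .$$

In each example $\sup\|w_l\|/\|z_l\|^2$ can be made as small as we like. Then $f$ is arbitrarily close to $\frac12\|x\|^2$ in the $C^3$ norm, and in particular it is strongly convex.

*Example* 3.1 (two steps cannot be reduced to one). Prescribe any numbers $\mu_j\ge2$. Take $\Delta_0$ small, $\varepsilon$ much smaller, and $\beta_j=\varepsilon e^{-j^2}$. We construct iterates $x_{2j}=a_j$, all with zero shift, and unit vectors $v_j$ within an angle $O(\varepsilon)$ of $a_j$. Start with $v_0=(1,0)^T$ and $a_0=\varepsilon\Delta_0v_0$. In an orthonormal basis $(v_j,v_j^\perp)$ we will have

$$B_{2j}-I=E=\begin{bmatrix}\alpha&\beta_j\\ \beta_j&\beta_j^2/(\alpha+\mu_j)\end{bmatrix},\qquad|\alpha|\le\beta_j .$$

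For the full step $s=-(I+E)^{-1}a_j$, we have $\hat s^TE\hat s=\alpha+O(\varepsilon\beta_j)$, while $\det E=-\beta_j^2(1+O(\beta_j))$. By the intermediate value theorem we can choose $\alpha$ so that $\mu_{j+1}\hat s^TE\hat s=-\det E$.

This step is accepted with no change of radius. It produces $a_{j+1}=-Es$ and

$$B_{2j+1}=I-\mu_{j+1}v_{j+1}v_{j+1}^T,\qquad v_{j+1}\perp s .$$

Here $\|a_{j+1}\|=\beta_j\|a_j\|(1+O(\beta_j))$, and with the proper sign $v_{j+1}$ is within an angle $O(\beta_j)$ of $a_{j+1}$. These angles are summable. We can therefore orient each $v_j^\perp$ so that the $v_j$ stay within $O(\varepsilon)$ of the two positive coordinate axes in turn.

The next step is $s'=-\tau_1^j\Delta_0v_{j+1}+O(\|a_{j+1}\|)$. It increases $f$ and is rejected. Give its trial point the shift $(B_{2j+2}-I)s'$, which has norm $O(\beta_{j+1}\tau_1^j\Delta_0)$. Then $y=B_{2j+2}s'$. The difference $B_{2j+2}-B_{2j+1}$ has rank one and does not annihilate $s'$, so (1.1) produces $B_{2j+2}$. The rejected points lie near the negative axes, and the required balls are disjoint.

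This run satisfies the hypotheses of Theorem 2.5 and violates (1.2). Every second matrix is indefinite and every second step is rejected, so convergence is not one-step q-superlinear. Depending on the $\mu_j$, the matrices are bounded or grow as fast as we please. Finally, $\log(1/\|x_k\|)=O(k^3)$, so convergence is not $l$-step q-quadratic for any $l$. In particular, the $2n$-step quadratic rate that Byrd, Khalfan, and Schnabel [1996] left open does not hold once (1.2) is dropped.

*Example* 3.2 (the condition $\tau_1\tau_2\ge1$ is necessary). Let $q=\tau_1\tau_2<1$. Take $\gamma>0$ small, $\varepsilon$ much smaller, and $\vartheta_j=\varepsilon e^{-j^2}$. Let $v_0$ be a unit vector, and obtain $v_{j+1}$ by rotating $v_j$ through the angle $\vartheta_j$. Let $\ell_j$ be the solution of

$$\ell_j=\ell_{j+1}\cos\vartheta_j+q^j(1-\gamma\vartheta_j^2)$$

that tends to zero, so that $\ell_j=q^j(1+O(\varepsilon))/(1-q)$. Give the point $a_j=\sum_{l\ge j}q^lv_l$ the shift $w_j=\ell_jv_j-a_j$. The vector $r=w_{j+1}-w_j$ has component $\gamma q^j\vartheta_j^2$ along $v_j$ and component $\ell_{j+1}\sin\vartheta_j$ across it. Hence $\|w_j\|=O(q^j\vartheta_j)$.

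Suppose that $x_{2j}=a_j$, $B_{2j}=I$, and $\Delta_{2j}=q^j$. The step is $-q^jv_j$ and leads to $a_{j+1}$. Its ratio is $1+O(\varepsilon)$, so the radius becomes $\tau_2q^j$. Its residual is $r$, and

$$B_{2j+1}=I-\mu_j\hat r\hat r^T,\qquad\mu_j=\frac{q^2(1+O(\varepsilon))}{\gamma(1-q)^2}.$$

The next step $s'$ has length $\tau_2q^j$. Its Lagrange multiplier is at least $\mu_j-1$, so its component orthogonal to $r$ has length at most $\ell_{j+1}/\mu_j=O(\gamma q^j)$. Thus $s'$ is nearly orthogonal to $a_{j+1}$. It increases $f$ and is rejected.

Give this trial point the shift $w_{j+1}$. Then $y=s'$, so $B_{2j+2}=I$ and $\Delta_{2j+2}=q^{j+1}$, and the cycle repeats. The rejected points stay at a fixed angle from the accepted ones, and both sequences shrink geometrically, so the balls are again disjoint.

The matrices are bounded, yet $\|x_{2j}\|$ is of exact order $q^j$. The same run serves for case (b) when $L_0$ is large.

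*Example* 3.3 (updates at rejected steps are necessary). Let $\tau_1=\frac12$, and apply (1.1) only at accepted steps. Choose large, rapidly increasing integers $N_j$, and vectors $v_j$ with

$$\|v_j\|=\ell_j=\tfrac23\,2^{-N_j}\Delta_0,\qquad v_j^Tv_{j+1}=-\ell_{j+1}^2 .$$

Put $a_j=\sum_{l\ge j}v_l$ and $a_j'=a_j-\frac32v_j$, and give both points the shift $-a_{j+1}$. Their gradients are then $v_j$ and $-\frac12v_j$. Start at $a_0'$ with $B_0=I$.

From $a_{j-1}'$ with $B=I$, the full step is accepted, leads to $a_j$, and gives $B=I-2\hat v_j\hat v_j^T$. The following steps are $-\Delta\hat v_j$. They increase $f$ while $\Delta\ge3\ell_j$. At $\Delta=\frac32\ell_j$ the step reaches $a_j'$ with a ratio close to $\frac17$. It is accepted, the radius is unchanged, and the update restores $B=I$.

The algorithm therefore leaves $a_j$ only after $N_j$ rejections in all. Since $\|a_j\|$ is of order $2^{-N_j}$, we have $\limsup\|x_k\|^{1/k}\ge\frac12$. With rejected iterations counted, convergence is not even R-superlinear, although the starting data can be arbitrarily good. Byrd, Khalfan, and Schnabel [1996] introduced updates at rejected steps because their proof appeared to need them. For the unsafeguarded method, the conclusion itself fails without them.

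*Example* 3.4 (the usual skipping test destroys the local theorem). Suppose that the update is skipped whenever the inequality in (1.2) fails. Let $f(x)=\frac12\|x\|^2$ and $B_0^{-1}=\operatorname{diag}(1-a,1+a)$, with $a\in(0,\rho)$ small. Let $x_0=\xi(1,1)^T$, with $\xi>0$ much smaller than $\Delta_0$.

As long as $B_k=B_0$, the full steps are accepted, and

$$x_k=\xi a^k\,(1,(-1)^k)^T,\qquad\frac{|r_k^Ts_k|}{\|r_k\|\|s_k\|}=\frac a{\sqrt{1+a^2}}<\rho .$$

So every update is skipped, and convergence is linear with ratio $a$. Thus Theorem 2.5 holds with no denominator test, but it is false with this test for every threshold $\rho>0$.

## REFERENCES

A. S. BANDEIRA, K. SCHEINBERG, AND L. N. VICENTE [2014], *Convergence of trust-region methods based on probabilistic models*, SIAM J. Optim., 24, pp. 1238–1264.

C. G. BROYDEN, J. E. DENNIS JR., AND J. J. MORÉ [1973], *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12, pp. 223–246.

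R. H. BYRD, H. F. KHALFAN, AND R. B. SCHNABEL [1996], *Analysis of a symmetric rank-one trust region method*, SIAM J. Optim., 6, pp. 1025–1039.

R. H. BYRD AND J. NOCEDAL [1989], *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26, pp. 727–739.

A. R. CONN, N. I. M. GOULD, AND PH. L. TOINT [1991], *Convergence of quasi-Newton matrices generated by the symmetric rank one update*, Math. Programming, 50, pp. 177–195.

W. HUANG, P.-A. ABSIL, AND K. A. GALLIVAN [2015], *A Riemannian symmetric rank-one trust-region method*, Math. Programming, 150, pp. 179–216.

C. T. KELLEY AND E. W. SACHS [1998], *Local convergence of the symmetric rank-one iteration*, Comput. Optim. Appl., 9, pp. 43–63.

H. F. KHALFAN, R. H. BYRD, AND R. B. SCHNABEL [1993], *A theoretical and experimental study of the symmetric rank-one update*, SIAM J. Optim., 3, pp. 1–24.

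J. NOCEDAL AND S. J. WRIGHT [2006], *Numerical Optimization*, 2nd ed., Springer, New York.

A. RODOMANOV AND YU. NESTEROV [2021], *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim., 31, pp. 785–811.

G. A. SHULTZ, R. B. SCHNABEL, AND R. H. BYRD [1985], *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM J. Numer. Anal., 22, pp. 47–67.

P. SPELLUCCI [2001], *A modified rank one update which converges Q-superlinearly*, Comput. Optim. Appl., 19, pp. 273–296.

H. WEYL [1949], *Inequalities between the two kinds of eigenvalues of a linear transformation*, Proc. Nat. Acad. Sci. U.S.A., 35, pp. 408–411.

H. YE, D. LIN, Z. ZHANG, AND X. CHANG [2021], *Explicit superlinear convergence rates of the SR1 algorithm*, arXiv:2105.07162.
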